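\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{How Much Must a Teacher Hide?\\ The Exact Price of Moderation in IMPACT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the IMPACT model of Trimbach and Littman, a teacher who can only withhold examples leads a simple learner through a circuit, one gate per round. Their teacher shows at least half of the sample in every round and is claimed to reach arbitrarily small error. We determine what such a teacher can achieve. Suppose that every round must show an $\alpha$ fraction of the sample, and that the rarer label has probability $p$. Then the smallest error that can be guaranteed for learners that minimize training error over gates of bounded fan-in is exactly
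\[
\min\{\,p,\ \max(\alpha-p,0)\,\}.
\]
The lower bound holds for a single conjunction, with unlimited examples, rounds and feedback. A polynomial-time teacher without feedback comes within any $\epsilon$ of this value for every circuit, distribution and tie-breaking rule. In particular, no teacher that shows half of the sample can guarantee error below $1/4$, and $1/4$ is the true limit. Perceptron learners behave differently: for them the critical fraction for arbitrarily small error is $1-p$ rather than $p$.
\end{abstract}

\section{Introduction}

Under standard cryptographic assumptions, Boolean circuits cannot be learned efficiently from random examples \citep{kv}. \citet{tl} proposed a mild form of help, called Iteratively Moderated PAC Teaching (IMPACT). A teacher who knows the target draws one sample and shows the learner a subset of it in each of several rounds. The learner fits a single gate to what it sees and keeps that gate as a new attribute. No example is invented or relabeled.

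Much of the appeal of their algorithm lies in how little the teacher interferes. In each round it divides the sample in two and shows the larger part. This is the basis for their conclusion that giving up relabeling costs at most a factor of two in data. It is natural to ask whether one half can be improved. Could a teacher succeed while showing $90\%$ of the sample in every round? What could it achieve while showing $99\%$?

We answer these questions exactly. Let $\alpha$ be the fraction that must be shown, and let $p\le 1/2$ be the probability of the rarer label. The best error that can be guaranteed is
\begin{equation}\label{eq:floor}
\Phi(\alpha,p)=\min\{p,(\alpha-p)_+\},\qquad\text{where } z_+=\max(z,0).
\end{equation}
There are three regimes. For $\alpha\le p$, every circuit can be taught to any accuracy. For $p<\alpha<2p$, each additional unit of data that must be shown costs one unit of error. For $\alpha\ge 2p$, teaching is in the worst case no better than guessing the more common label. The maximum of $\Phi$ over $p$ is $\alpha/2$.

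Thus one half is already too much. The guarantee claimed for the original algorithm fails on a conjunction, and no other way of choosing half of the sample repairs it. To guarantee error $\epsilon$ under every distribution, a teacher must be allowed to hide all but a $2\epsilon$ fraction of the data.

Most of our work goes into the matching teacher. A teacher that must show most of the sample cannot dictate what the learner does: it asks for one gate and may receive another. We design the lessons so that every harmful deviation lowers a boosting potential by a proportional amount. The teacher can then ask for the same computation repeatedly, until the learner has no room left to deviate.

\section{Related Work}

Models of teaching can be arranged by how much control the teacher has over the data. The teacher of \citet{gk} chooses examples freely. That of \citet{rs} receives random examples, but may label them with the values of intermediate gates. \citet{tl}, whose work is closest to ours, remove relabeling and leave only filtering. We take the next step and limit the amount of filtering.

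Filtering has also been studied for a single round. \citet{ma} and \citet{bb} show that a well-chosen subsample can improve statistical estimators. \citet{hmsy} classify the rates at which selected examples can steer a worst-case empirical risk minimizer. Our worst case over tie-breaking follows theirs. Their budget limits how many examples are kept, whereas ours limits how many are removed, and their learner builds no new attributes. We know of no earlier tradeoff between deletion and accuracy for teaching in rounds.

Our methods come from hard-core sets and smooth boosting \citep{imp,ks,ser,bhk,fel}. The value $\alpha/2$ corresponds to the optimal hard-core density of \citet{hol}, and Lemma~\ref{lem:potential}(c) is a one-sided version of his rounding argument. Our potential is a smoothed conditional value-at-risk \citep{ru}, similar to that of \citet{wgv}. These results do not by themselves give a teacher, because a booster computes the final vote of its weak hypotheses for free. In IMPACT the vote must itself be taught, gate by gate, on lessons so large that the learner may prefer other gates. Sections~\ref{sec:alg} and~\ref{sec:upper} overcome this obstacle. Our lower bound uses the origin together with the unit vectors, a familiar hard configuration in teaching \citep{gk}.

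\section{Problem Descriptions}

The domain is $\{0,1\}^n$, the target is $f$, and $\cD$ is an arbitrary distribution. We write $\err_\cD(h)=\Pr_\cD[h\ne f]$ and
\[
p=\min\{\Pr\nolimits_\cD[f=0],\ \Pr\nolimits_\cD[f=1]\}.
\]

In the \emph{Boolean Formulae} problem, as in \citet{tl}, $f$ is given by a circuit. It has $N\ge1$ binary AND and OR gates, and negations are free. By De Morgan's laws there is a \emph{dual-rail} circuit with $2N$ AND and OR gates that computes every original gate and its complement from the variables and their negations.

In the \emph{Threshold Circuits} problem, $f$ is given by a circuit of $N$ linear threshold gates, of any depth. It likewise has a dual-rail form with $2N$ threshold gates, all with nonnegative weights.

Acyclic automata have small circuits, so they are instances of the first problem. We do not study the special automaton learner of \citet{tl}.

\section{A Framework for Teaching with Limited Moderation}

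The teacher knows the circuit and draws a sample $S$ of $m$ independent labeled examples. Repeated examples count separately. In round $r$ it presents a \emph{lesson} $S_r\subseteq S$. We call it an \emph{$\alpha$-teacher} if $|S_r|\ge\alpha m$ in every round.

The learner starts with the attributes $x_1,\dots,x_n$. A \emph{literal} is a current attribute or its negation. Fix a constant $t\ge2$ and a set $\cB$ of Boolean operations of at most $t$ arguments that includes binary AND and OR. The current hypothesis space $\cH$ consists of the operations of $\cB$ applied to literals, with repetitions allowed. It therefore contains all literals and both constants.

In each round a \emph{gate learner} returns a member of $\cH$ with the fewest mistakes on the lesson, and adds it as an attribute. Its output is the hypothesis of the last round. Ties may be broken in any way. A gate learner is \emph{parsimonious} if it returns a literal whenever some literal is among the minimizers. In other words, it builds a new gate only when doing so improves the fit.

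The learner of \citet{tl} has $\cB=\{\wedge,\vee\}$. Their analysis uses only that training error is minimized, and places no condition on ties. Our teachers know $\cB$, but do not know the tie-breaking rule and receive nothing from the learner. Our lower bounds allow the teacher to see the learner's entire state.

\section{Algorithms and Analyses}\label{sec:alg}

We begin with three general tools. Unless another distribution is named, $\E$ and $\Pr$ refer to a uniformly random example of $S$. Let $\ell_h=\mathbf 1[h\ne f]$ and $\err_S(h)=\E\,\ell_h$. For weights $w:S\to[0,1]$, put $L_w(h)=\E[w\ell_h]$. The \emph{drift} from $g$ to $h$ is
\[
d(g,h)=\Pr[\,g\text{ is right and }h\text{ is wrong}\,].
\]
Drift ignores examples on which $h$ does better than $g$. The next claim shows that such changes are harmless.

\begin{claim}\label{cl:mono}
Fix an example and a monotone operation $M$. Suppose that on this example each $a_i$ is right if $A_i$ is right. Then $M(a_1,\dots,a_j)$ is right if $M(A_1,\dots,A_j)$ is right.
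\end{claim}
\begin{proof}
On a positive example the assumption says that $a_i\ge A_i$ for all $i$. On a negative example it says that $a_i\le A_i$ for all $i$. A monotone operation preserves either inequality.
\end{proof}

Consider teaching a circuit of monotone gates over literals, in topological order. Each input is its own \emph{stand-in}. For a gate $G$, let $g$ be the operation of $G$ applied to the stand-ins of its inputs, and assume that $g$ is a hypothesis available to the learner. The hypothesis $h$ returned in that round becomes the stand-in for $G$. Induction using Claim~\ref{cl:mono} gives two facts.
\begin{itemize}
\item[(M1)] Suppose each lesson is the set of examples on which its gate $G$ is right. Then $g$ makes no mistake on the lesson, so neither does $h$.
\item[(M2)] Whatever the lessons are, let $D$ be the sum of $d(g,h)$ over all gates. Outside a $D$ fraction of $S$, every stand-in is right wherever its gate is. Hence the stand-in for $G$ has training error at most $\err_S(G)+D$.
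\end{itemize}

The next lemma lets the teacher use fractional weights, and removes any need for feedback. If there are at most $R$ rounds, then $|\cH|\le K:=|\cB|(2n+2R)^t$ throughout.

\begin{lemma}\label{lem:lesson}
Let $\xi>0$ and $m\ge(4K+2)/\xi$. Given weights $v:S\to[0,1]$ and the values of the current attributes on $S$, one can find in polynomial time a lesson $T\subseteq S$ and a hypothesis $h\in\cH$ such that
\begin{enumerate}
\item[(a)] $|T|\ge(\E v-\xi)m$;
\item[(b)] $L_v(h)\le\min_{g\in\cH}L_v(g)+\xi$;
\item[(c)] every hypothesis with the fewest mistakes on $T$ agrees with $h$ on all of $S$.
\end{enumerate}
It suffices to know each weight to within $\xi/4$.
\end{lemma}
\begin{proof}
Let $v':S\to[0,1]$ be a rational approximation of $v$ to within $\xi/4$. Consider the polytope of all $z\in[0,1]^S$ with $\E z=\E v'$ and $L_z(g)=L_{v'}(g)$ for every $g\in\cH$. A vertex $z$ has at most $K+1$ fractional coordinates. Let $T_0$ be the set on which $z=1$. Then $|T_0|\ge m\E v'-K-1$, and the number of mistakes of any $g$ on $T_0$ lies between $mL_{v'}(g)-K-1$ and $mL_{v'}(g)$.

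Among the minimizers on $T_0$, choose $h$ with the fewest mistakes on $S$. For every $g\in\cH$,
\[
L_v(h)\le L_v(g)+\xi/2+(K+1)/m,
\]
which gives (b).

Now let $g$ be a minimizer on $T_0$ that differs from $h$ somewhere on $S$. By the choice of $h$, there is an example on which $h$ is right and $g$ is wrong. If it lies outside $T_0$, mark it for insertion. Otherwise, because $g$ and $h$ tie, $T_0$ also contains an example on which $h$ is wrong and $g$ is right. Mark that example for removal.

Carry out these changes for all such $g$, and call the result $T$. We have inserted only examples that $h$ gets right and removed only examples that $h$ gets wrong. So the lead of $h$ over any competitor has not decreased, and its lead over each such $g$ is now positive. This gives (c). At most $K$ examples were removed, which gives (a).
\end{proof}

To \emph{present $v$} means to give this lesson. By (c) and induction, a teacher that gives only such lessons always knows the values of the learner's attributes on $S$.

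Finally, we need a way to ask for a particular hypothesis while hardly changing the weights. Fix $0<\eta\le1/2$. To \emph{request $g\in\cH$ at $w$} means to present
\[
v=(1-\eta)w+\eta(1-\ell_g).
\]
The learner may return something other than $g$. It can drift from $g$, however, only by doing proportionally better under $w$.

\begin{lemma}\label{lem:request}
A request for $g$ at $w$ shows at least an $\E w-\eta-\xi$ fraction of $S$. The response $h$ satisfies
\begin{equation}\label{eq:request}
L_w(h)+\eta\,d(g,h)\le L_w(g)+2\xi .
\end{equation}
\end{lemma}
\begin{proof}
The first statement follows from $\E v\ge\E w-\eta$. For the second, Lemma~\ref{lem:lesson}(b) gives
\[
\xi\ge L_v(h)-L_v(g)=(1-\eta)\big(L_w(h)-L_w(g)\big)+\eta\,d(g,h).
\]
Divide by $1-\eta\in[1/2,1]$.
\end{proof}

\subsection{Boolean Formulae: The Lower Bound}\label{sec:lower}

In our example, a small gate that accepts one particular positive point must accept almost every negative point. A large lesson contains too many negative examples for any such gate to be chosen.

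\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$, $p\in(0,1/2]$ and $\epsilon,\delta\in(0,1)$. For all sufficiently large $n$ there are a conjunction $f$ and a distribution $\cD$ with $\Pr_\cD[f=1]=p$ that have the following property. For every sample size $m$, every parsimonious gate learner and every $\alpha$-teacher, with any number of rounds, the output has error at least $\Phi(\alpha,p)-\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Write $\Phi=\Phi(\alpha,p)$. We may assume that $\Phi>\epsilon$. Put $q=\min\{p,\alpha-p-\epsilon\}$, so that $q\ge\Phi-\epsilon>0$. Let
\[
f=\neg x_2\wedge\dots\wedge\neg x_n .
\]
The distribution gives mass $q$ to the origin $\mathbf 0$ and mass $p-q$ to the unit vector $\mathbf e_1$. These are its positive points. It gives mass $(1-p)/(n-1)$ to each of the negative points $\mathbf e_2,\dots,\mathbf e_n$.

Suppose that $h$ depends on at most $\epsilon(n-1)$ variables. If $h(\mathbf 0)=0$, its error is at least $q$. If $h(\mathbf 0)=1$, then $h(\mathbf e_i)=1$ for every variable $x_i$ that it ignores, so its error is at least $(1-p)(1-\epsilon)\ge1/2-\epsilon$. Both bounds are at least $\Phi-\epsilon$. It therefore suffices to show that the output depends on at most $\epsilon(n-1)$ variables. Let $m_0=\lceil36t/(\epsilon^2\delta)\rceil$, and take $n-1\ge m_0$.

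\emph{Case $m\ge m_0$.} Let $F_i$ be the frequency of $\mathbf e_i$ in $S$. Over the draw of $S$, the expectation of $\sum_{i\ge2}F_i^2$ is at most $1/m+1/(n-1)\le2/m_0$. By Markov's inequality and Cauchy--Schwarz, with probability at least $1-\delta/2$, every $t$ negative points have total frequency at most $\sqrt{4t/(m_0\delta)}\le\epsilon/3$. By Chebyshev's inequality, with probability at least $1-\delta/2$, the origin has frequency at most $q+\epsilon/3$ and the positive examples have frequency at most $p+\epsilon/3$. Assume that these events hold.

We show by induction that every attribute is an input variable or its negation. If this holds before a round, then every $h\in\cH$ depends on at most $t$ variables. Let $T$ be the lesson. The mistakes of $x_1$ on $T$ are exactly the copies of the origin. If $h(\mathbf 0)=0$, then $h$ makes all of these mistakes too. If $h(\mathbf 0)=1$, then $h$ is wrong on all but at most $t$ of the negative points. Its number of mistakes on $T$ is then at least
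\[
(\alpha-p-2\epsilon/3)m\ge(q+\epsilon/3)m,
\]
which is at least the number made by $x_1$. So $x_1$ is a minimizer, and the learner returns a literal. In particular, the output depends on one variable.

\emph{Case $m<m_0$.} The learner returns a non-literal only when it beats every literal on the lesson. Such a hypothesis differs on $S$ from every existing attribute, so this happens at most $2^m$ times. The output therefore depends on at most $t2^{m_0}$ variables, which is at most $\epsilon(n-1)$ for large $n$.
\end{proof}

For samples of size at least $m_0$, the proof needs only $n=O(t/(\epsilon^2\delta))$ variables.

Taking $\alpha=1/2$ and $p=1/4$ shows that the algorithm of \citet{tl} can have error $1/4-\epsilon$, however large the sample is. The example also locates the gap in their argument. At the gate $\neg x_2\wedge\neg x_3$, the larger part of the sample is the anticorrelated part. It consists of negative examples only, and contains none of the examples that are relevant to the gate. Their justification of filtering concerns training on the relevant examples, so it does not apply to this lesson.

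For $\alpha\le1/2$, some assumption about ties is unavoidable. The intended gate or its complement fits the larger part perfectly, so a learner whose ties always fell as the teacher wished would succeed. For larger $\alpha$ there is also an obstruction that does not involve ties.

\begin{proposition}\label{prop:noties}
Let $p\in(0,1/2)$ be a dyadic rational, and let $\alpha>1-2^{-t}(1-2p)$. There is a target with $\Pr[f=1]=p$ under the uniform distribution for which, with probability tending to $1$ as $m\to\infty$, every gate learner taught by any $\alpha$-teacher outputs the constant $0$.
\end{proposition}
\begin{proof}
Write $p=j/2^s$. Take the parities of $s$ disjoint blocks of $t+1$ variables, and let $f=1$ when these $s$ bits encode a number less than $j$. Then $f$ is independent of any $t$ variables. A nonzero function of $t$ variables equals $1$ with some probability $\mu\ge2^{-t}$, so its error is $p+\mu(1-2p)>p+(1-\alpha)$.

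With probability tending to $1$, each of these finitely many functions makes over $(1-\alpha)m$ more mistakes on $S$ than the constant $0$ does. Removing $(1-\alpha)m$ examples cannot close this gap. By induction, every round returns the constant $0$.
\end{proof}

For binary gates, this forces error arbitrarily close to $\frac12-2(1-\alpha)$ under every tie-breaking rule, whenever $\alpha>3/4$. For comparison, $\alpha/2=\frac12-\frac12(1-\alpha)$.

\subsection{Boolean Formulae: A Matching Teacher}\label{sec:upper}

A small change to the original algorithm comes within a factor of two of the worst-case value $\alpha/2$. The teacher should show both parts of the sample, in separate rounds.

\begin{proposition}\label{prop:simple}
For $0<\alpha\le1/2$, there is an $\alpha$-teacher that leads every gate learner to training error below $\alpha$ in at most $2N$ rounds. With $\alpha=\epsilon/2$, a sample of size $O((N\log(n+N)+\log(1/\delta))/\epsilon)$ gives $\err_\cD\le\epsilon$ with probability at least $1-\delta$.
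\end{proposition}
\begin{proof}
Go through the dual-rail circuit, teaching each gate $G$ and its complement as in (M1). Stop at the first pair in which one member is right on less than an $\alpha$ fraction of $S$. This happens at the pair $f,\neg f$ at the latest. The other member is right on more than a $1-\alpha\ge\alpha$ fraction, so teach it as the last lesson. By (M1), the output has training error below $\alpha$.

There are $(n+N)^{O(N)}$ possible outputs. By the Chernoff bound, one with true error above $\epsilon$ has training error below $\epsilon/2$ with probability at most $\exp(-\epsilon m/8)$. A union bound finishes the proof.
\end{proof}

To reach $\Phi$, and to handle $\alpha>1/2$, we use lessons that need not be fit perfectly by any hypothesis. Fix $\epsilon\in(0,1)$ and set
\begin{equation}\label{eq:params}
\eta=\frac\epsilon4,\qquad
\gamma=\frac{\eta^2}{200N},\qquad
\lambda=\frac8\gamma,\qquad
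k=\Big\lceil\frac{2\lambda}\gamma\Big\rceil,\qquad
\xi=\frac{\eta\gamma}{16k^2}.
\end{equation}
Note that $12\xi\le\gamma$ and $\gamma+\xi\le\eta$. For now, assume that $m$ is large enough for Lemma~\ref{lem:lesson}. Let $P$ and $Q$ be the positive and negative examples of $S$. Put $\pi=|P|/m$ and $\hat p=\min\{\pi,1-\pi\}$.

We will use two pointwise identities, where $\ell_1$ is the loss of the constant $1$:
\begin{align}
\ell_{a\wedge a'}+\ell_{a\vee a'}&=\ell_a+\ell_{a'},\label{eq:mod}\\
\ell_{a\vee b}+\ell_{\neg a\vee b}&=\ell_b+\ell_1.\label{eq:split}
\end{align}
The first holds because $(a\wedge a',a\vee a')$ is a permutation of $(a,a')$ on each example. The second is the first applied to $a\vee b$ and $\neg a\vee b$.

\paragraph{The potential.}
The teacher will maintain a list of hypotheses. The \emph{load} of a list $a_1,\dots,a_j$ is the function $u=\sum_i\ell_{a_i}$ on $S$. Fix $\beta\in(0,1-\pi)$, let $\varphi(z)=\lambda\ln(1+\exp(z/\lambda))$, and define
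\[
\Psi(u)=\min_{\tau\in\mathbb R}\Big\{\E[\mathbf 1_P\,u]+\beta\tau+\E[\mathbf 1_Q\,\varphi(u-\tau)]\Big\}.
\]
The derivative in $\tau$ increases strictly from $\beta-(1-\pi)<0$ to $\beta>0$, so the minimizer $\tau$ is unique. Define the weights $w_u$ to be $1$ on $P$ and $\varphi'(u-\tau)\in(0,1)$ on $Q$. The vanishing of the derivative says that
\begin{equation}\label{eq:mass}
L_{w_u}(1)=\E[\mathbf 1_Q\,w_u]=\beta,\qquad\text{and hence}\qquad \E\,w_u=\pi+\beta .
\end{equation}
These weights keep every positive example, together with a mass $\beta$ of negative examples on which the list does badly.

\begin{lemma}\label{lem:potential}
We have $\Psi(0)<\lambda$, and $\Psi(u)\ge0$ for every load $u$. Moreover:
\begin{enumerate}
\item[(a)] Appending $h$ to a list with load $u$ raises $\Psi$ by at most $L_{w_u}(h)+\gamma/4$.
\item[(b)] Let $g\in\cH$ be an entry of a list with load $u$. Request $g$ at $w_u$, and replace $g$ by the response $h$. Then $\Psi$ changes by at most $-\frac\eta2\,d(g,h)+2\xi$.
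\item[(c)] If a list $a_1,\dots,a_k$ has $\Psi(u)<\beta k$, then for some $j\in\{1,\dots,k\}$ the vote $\mathbf 1[a_1+\dots+a_k\ge j]$ has training error below $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $\tau=0$ gives $\Psi(0)\le\lambda\ln2$. Since $\varphi(z)\ge z_+\ge\frac{\beta}{1-\pi}z$, the expression being minimized is at least $\E[\mathbf 1_Pu]+\frac\beta{1-\pi}\E[\mathbf 1_Qu]\ge0$.

The derivative of $\ln\varphi'$ lies in $(0,1/\lambda)$. Therefore
\[
\varphi(z+1)-\varphi(z)\le(1+2/\lambda)\varphi'(z),\qquad
\varphi(z)-\varphi(z-1)\ge(1-1/\lambda)\varphi'(z).
\]
For $\Delta:S\to\{-1,0,1\}$, put $W_\pm=\E[w_u\mathbf 1[\Delta=\pm1]]$. Evaluating the expression for $\Psi(u+\Delta)$ at the minimizer for $u$ gives
\begin{equation}\label{eq:smooth}
\Psi(u+\Delta)-\Psi(u)\le(1+2/\lambda)W_+-(1-1/\lambda)W_- .
\end{equation}

For (a), take $\Delta=\ell_h$. Then $W_-=0$ and $W_+=L_{w_u}(h)\le1$, and $2/\lambda=\gamma/4$.

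For (b), take $\Delta=\ell_h-\ell_g$ and write $d=d(g,h)$. Then $W_+\le d$. By \eqref{eq:request},
\[
W_--W_+=L_{w_u}(g)-L_{w_u}(h)\ge\eta d-2\xi .
\]
The right side of \eqref{eq:smooth} is therefore
\[
\tfrac3\lambda W_+-\big(1-\tfrac1\lambda\big)(W_--W_+)
\le\tfrac4\lambda d-\eta d+2\xi\le-\tfrac\eta2d+2\xi .
\]

For (c), let $\tau$ be the minimizer. The assumption and $\varphi(z)\ge z_+$ give
\[
\E[\mathbf 1_P\,u]+\E[\mathbf 1_Q\,(u-\tau)_+]<\beta(k-\tau),
\]
and in particular $\tau<k$. Let $s=\sum_ia_i$, choose $\theta$ uniformly from $(\tau,k)$, and consider the vote $\mathbf 1[s>\theta]$. On a positive example, $u=k-s$, and the vote is wrong with probability at most $u/(k-\tau)$. On a negative example, $u=s$, and the vote is wrong with probability $(u-\tau)_+/(k-\tau)$. So some $\theta<k$ gives training error below $\beta$. This $\theta$ is nonnegative, because the constant $1$ has error $1-\pi>\beta$. Take $j=\lfloor\theta\rfloor+1$.
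\end{proof}

\paragraph{One stage of teaching.}
A stage improves on the learner's best attribute $b$. It first tries to teach $f\vee b$. Each failed attempt yields a hypothesis that is useful for boosting. After $k$ failures, some vote of these hypotheses beats $b$, and the stage teaches that vote with a sorting network.

\begin{lemma}\label{lem:stage}
Suppose that the learner has a literal $b$ whose training error $\kappa$ satisfies $\eta\le\kappa\le\hat p+\xi$. In $O(\eta^{-1}\gamma^{-7})$ rounds, the teacher can make it acquire a literal with training error at most $\kappa-\gamma/2$. Every lesson shows at least a $\hat p+\kappa-2\eta$ fraction of $S$.
\end{lemma}
\begin{proof}
We may assume that at least half of the mistakes of $b$ are on positive examples. Otherwise, complement $f$, $b$ and every hypothesis. This preserves all losses and the circuit size. The complemented hypothesis space still contains the AND and the OR of any two literals, and these are the only gates that we request.

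Put $\beta=\kappa-\gamma$, so that $0<\beta<1-\pi$. Every lesson below either presents some $w_u$ or is a request at some $w_u$. By \eqref{eq:mass} and Lemmas~\ref{lem:lesson} and~\ref{lem:request}, the fraction shown is at least
\[
\pi+\kappa-\gamma-\eta-\xi\ge\hat p+\kappa-2\eta .
\]

\emph{Phase 1: attempts to teach $f\vee b$.} In the dual-rail circuit, replace every gate $G'\circ G''$, where $\circ\in\{\wedge,\vee\}$, by the three gates
\[
G'\vee b,\qquad G''\vee b,\qquad (G'\vee b)\circ(G''\vee b).
\]
The new circuit is monotone in its input literals, has at most $6N$ gates, and computes $f\vee b$. Most of the ORs with $b$ are logically redundant. Their purpose is to keep the weighted loss from growing with depth.

Start with the empty list. In an \emph{attempt}, the teacher fixes $w=w_u$ for the current load $u$. It then requests the gates of the new circuit at $w$ in topological order, each applied to the stand-ins of its inputs from this attempt. Before every request, it estimates $\min_{h\in\cH}L_w(h)$ for the current $\cH$ to within $\xi$. Comparing the estimate with $\beta-\gamma+\xi$ certifies one of the following:
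\[
\text{(i)}\quad \min_{h\in\cH}L_w(h)\ge\beta-\gamma,
\qquad\qquad
\text{(ii)}\quad \min_{h\in\cH}L_w(h)\le\beta-\gamma+2\xi .
\]
In case (i), the teacher makes the request. In case (ii), it abandons the attempt, presents $w$, and appends the response to the list. It starts a new attempt unless the list now has $k$ entries.

Suppose that an attempt is completed, so that (i) held before each of its requests. Consider a request for a gate $g=a\vee b$ of one of the first two kinds. We have $L_w(b)\le\kappa=\beta+\gamma$ and $L_w(1)=\beta$. Also $\neg a\vee b\in\cH$. So \eqref{eq:split} and (i) give
\[
L_w(g)\le(\beta+\gamma)+\beta-(\beta-\gamma)=\beta+2\gamma .
\]
By \eqref{eq:request}, the response has weighted loss at most $\beta+3\gamma$.

A request $g$ of the third kind is the AND or the OR of two such responses. Both the AND and the OR belong to $\cH$, so \eqref{eq:mod} and (i) give
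\[
L_w(g)\le2(\beta+3\gamma)-(\beta-\gamma)=\beta+7\gamma .
\]

In every case the response $h$ has $L_w(h)\ge\beta-\gamma$ by (i). Hence \eqref{eq:request} gives $\eta\,d(g,h)\le8\gamma+2\xi\le9\gamma$. The total drift of the attempt is at most $54N\gamma/\eta=0.27\eta$. The function $f\vee b$ is wrong only on the negative examples on which $b$ is wrong. By (M2), its stand-in has training error at most
\[
\kappa/2+0.27\eta\le\kappa-\gamma/2,
\]
and the stage is finished.

Suppose instead that $k$ attempts are abandoned. Each appended hypothesis has weighted loss at most $\beta-\gamma+3\xi$. By Lemma~\ref{lem:potential}(a), it raises $\Psi$ by at most $\beta-\gamma/2$. We now have a list of $k$ attributes with
\[
\Psi(u)<\lambda+k(\beta-\gamma/2)\le\beta k .
\]

\emph{Phase 2: sorting the list.} Fix a sorting network on $k$ wires with at most $k^2/2$ comparators, such as bubble sort. On Boolean inputs, a comparator maps $(a,a')$ to $(a\wedge a',a\vee a')$. The outputs of the network are the $k$ votes $\mathbf 1[\sum_ia_i\ge j]$.

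A \emph{pass} applies the comparators to the list in order. At a comparator, the teacher does the following.
\begin{enumerate}
\item It replaces the two entries $a,a'$ by $g=a\wedge a'$ and $g'=a\vee a'$, which belong to $\cH$. This takes no round and, by \eqref{eq:mod}, leaves the load unchanged.
\item It requests $g$ at the weights of the current load, and replaces $g$ by the response.
\item It requests $g'$ at the weights of the updated load, and replaces $g'$ by the response.
\end{enumerate}
After these steps, every entry is again an attribute.

Suppose that a pass starts with $\Psi<\beta k$, and let $D$ be its total drift. By Lemma~\ref{lem:potential}(c), some output of the network on the starting list has training error below $\beta$. If $D\le\gamma/2$, then by (M2) the stand-in for that output has training error below $\beta+\gamma/2=\kappa-\gamma/2$, and the stage is finished.

If $D>\gamma/2$, then by Lemma~\ref{lem:potential}(b) the pass has lowered $\Psi$ by at least
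\[
\eta\gamma/4-2\xi k^2=\eta\gamma/8 .
\]
The teacher then runs another pass on the resulting list, which again has $\Psi<\beta k$. Since $0\le\Psi<k$, this can happen at most $8k/(\eta\gamma)$ times.

Phase 1 uses at most $k(6N+1)$ rounds, and Phase 2 uses at most $k^2(8k/(\eta\gamma)+1)$. As $k=O(\gamma^{-2})$, the total is $O(\eta^{-1}\gamma^{-7})$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1)$, there is an $\alpha$-teacher with the following property. For every circuit $f$ with $N$ gates, every distribution $\cD$ and every gate learner over $\cB$, with probability at least $1-\delta$ the output $h$ satisfies
\[
\err_\cD(h)\le\Phi(\alpha,p)+\epsilon .
\]
The teacher uses $O(N^8/\epsilon^{17})$ rounds and no feedback, and need not know $\cD$ or $p$. Its sample size and running time are polynomial in $n$, $N$, $1/\epsilon$ and $\log(1/\delta)$.
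\end{theorem}
\begin{proof}
Let $\kappa_0=(\alpha-\hat p)_++2\eta$. If $\hat p\le\kappa_0$, the teacher shows all of $S$ once. Since $\cH$ contains the constants, the output has training error at most $\hat p$.

Otherwise $\alpha+2\eta<2\hat p\le1$, so the teacher may present the weights $v\equiv1$. This gives an attribute with training error at most $\hat p+\xi$. While the best literal has training error $\kappa>\kappa_0$, the teacher applies Lemma~\ref{lem:stage} to it. Each lesson shows at least a $\hat p+\kappa_0-2\eta\ge\alpha$ fraction of $S$. After at most $2/\gamma$ stages, some literal has training error at most $\kappa_0$. The teacher then shows all of $S$, and the output is at least as good on $S$ as that literal.

In both cases,
\[
\err_S(h)\le\min\{\hat p,\kappa_0\}\le\Phi(\alpha,\hat p)+2\eta .
\]

The number of rounds is at most a value $R=O(\eta^{-1}\gamma^{-8})=O(N^8/\epsilon^{17})$ that does not depend on $m$. This value determines $K$. However ties are broken, the output belongs to a family of at most $K^{R+1}$ functions that is fixed before $S$ is drawn. Take
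\[
m\ge\max\Big\{\frac{4K+2}{\xi},\ \frac{(R+1)\ln K+\ln(4/\delta)}{2\eta^2}\Big\}.
\]
The first term makes Lemma~\ref{lem:lesson} applicable. By Hoeffding's inequality, the second ensures that, with probability at least $1-\delta$, we have $|\hat p-p|\le\eta$ and $|\err_S-\err_\cD|\le\eta$ throughout the family. Since $\Phi$ is $1$-Lipschitz in its second argument, $\err_\cD(h)\le\Phi(\alpha,p)+4\eta$.

Finally, the teacher needs the weights $w_u$ only to within $\xi/4$, and obtains them by bisection on $\tau$. Each round therefore takes polynomial time.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish \eqref{eq:floor}. The answer does not depend on $\cB$. Giving the learner XOR gates, or all gates of some larger constant fan-in, does not change it.

\subsection{Threshold Circuits}

For threshold circuits, \citet{tl} use a perceptron. We model this as a \emph{perceptron learner}, which returns an arbitrary linear threshold function of its attributes that is consistent with the lesson. The teacher must give lessons for which such a function exists. Unbounded fan-in removes the obstruction of Theorem~\ref{thm:lower}, because a single gate can now be confined to a small part of the domain.

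\begin{theorem}\label{thm:perceptron}
Let $\nu>0$.
\begin{enumerate}
\item[(a)] If $\alpha\le1-p-2\nu$, then an $\alpha$-teacher can teach any threshold circuit with $N$ gates to every perceptron learner, with error at most $\epsilon$ and confidence $1-\delta$. It uses $O(Nn/\nu)$ rounds and a sample of size polynomial in $n$, $N$, $1/\nu$, $1/\epsilon$ and $\log(1/\delta)$.
\item[(b)] If $\alpha>1-p$, then for large $n$ there is a distribution under which parity has positive mass $p$ and, with probability tending to $1$ as $m\to\infty$, no first lesson of size at least $\alpha m$ is linearly separable.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), assume by symmetry that $0$ is the more common label in $S$. If $m\ge\ln(2/\delta)/(2\nu^2)$, then with probability at least $1-\delta/2$ there are at least $(\alpha+\nu)m$ negative examples.

Split the cube recursively on $x_1,x_2,\dots$. Stop at a subcube when it contains at most $\nu m$ negative examples or is a single point. Fewer than $1/\nu$ subcubes are split at each depth, so there are at most $n/\nu+1$ leaves. Discard the leaves with more than $\nu m$ negative examples. Each of them is a single negative point. Identifying each remaining leaf $I$ with its indicator, we have $f=\bigvee_I(f\wedge I)$.

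For every $I$ and every dual-rail gate $G$, the function $G\wedge I$ is a single threshold gate with nonnegative weights. Its inputs are literals and the earlier functions $G'\wedge I$. To obtain it from $G$, give each literal defining $I$ a sufficiently large extra weight, and raise the threshold by the total extra weight. Together with the final OR, these gates form a monotone circuit for $f$ with at most $R=2N(n/\nu+1)+1$ gates.

Teach this circuit as in (M1). Every lesson is then linearly separable. The gate $G\wedge I$ is right on all negative examples outside $I$, so its lesson has size at least $\alpha m$. The last lesson is all of $S$, so the output is consistent with $S$.

There are at most $2^{(s+1)^2}$ threshold functions of $s$ Boolean variables. The output thus lies in a fixed family of size $2^{O(R(n+R)^2)}$. By the usual union bound for consistent hypotheses, $O((R(n+R)^2+\log(1/\delta))/\epsilon)$ examples suffice.

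For (b), spread mass $p$ uniformly over the odd strings and mass $1-p$ uniformly over the even strings. A threshold function $h$ is monotone after negating some variables, so its total influence is at most $\sqrt n$ \citep[Chapter~2]{od}. Pair the odd and even strings along a coordinate of least influence. This gives
\[
|\Pr\nolimits_{\rm odd}[h=1]-\Pr\nolimits_{\rm even}[h=1]|\le1/\sqrt n .
\]
The accuracy of $h$ is therefore
\[
1-p+p\Pr\nolimits_{\rm odd}[h=1]-(1-p)\Pr\nolimits_{\rm even}[h=1]\le1-p+1/\sqrt n,
\]
which is less than $\alpha$ for large $n$. There are finitely many such $h$. So, with probability tending to $1$, none of them is right on $\alpha m$ examples.
\end{proof}

\subsection{Comparison to Previous Work}

Table~\ref{tab:compare} sets our results beside those of \citet{tl}. Their qualitative conclusion, that circuits can be taught by filtering alone, is correct, as Proposition~\ref{prop:simple} shows. What fails is the assertion that half of the sample can always be kept. Their experiments use parity under the uniform distribution, where $p=1/2$. This is the only positive value of $p$ with $\Phi(1/2,p)=0$, so the obstruction could not have appeared there.

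\begin{table}[ht]
\centering
\begin{tabular}{|p{0.31\textwidth}|p{0.22\textwidth}|p{0.36\textwidth}|}\hline
 & \textbf{Trimbach and Littman} & \textbf{This paper}\\ \hline
gate learner, half of the sample shown & any error $\epsilon$ claimed & worst-case error $1/4$, tight\\ \hline
gate learner, fraction $\alpha$ shown & not considered & error $\min\{p,(\alpha-p)_+\}$, tight\\ \hline
fraction shown for arbitrarily small error, gate learner & $1/2$ claimed & critical value $p$\\ \hline
fraction shown for arbitrarily small error, perceptron learner & $1/2$ claimed & critical value $1-p$\\ \hline
\end{tabular}
\caption{How much of the sample can be shown in every round.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We have determined the exact tradeoff between how much data a filtering teacher must show and how accurately it can teach a learner of bounded fan-in. Apart from the fraction shown, the answer depends only on the balance of the labels. A single conjunction is already a worst case, and arbitrary circuits can be taught to the same error in polynomial time.

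Two questions remain. The optimal teacher uses far more rounds than the $2N$ of Proposition~\ref{prop:simple}, and we do not know whether approaching $\Phi$ requires a number of rounds that is superlinear in $N$. We also do not know the exact tradeoff for a learner that breaks ties uniformly at random. Theorem~\ref{thm:upper} and Proposition~\ref{prop:noties} apply to that learner, but Theorem~\ref{thm:lower} does not.

\end{document}
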